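\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Mod}{\mathcal{M}}

\title{Discovering Markov Blankets and Causes from\\
Interventional Datasets of Four Samples Each}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how large each of many interventional datasets must be if we
want the Markov blanket (MB) and the direct causes of a variable, and do not
know which variables were manipulated. The answer is four samples. For causally
sufficient networks and hard interventions with positive densities, we prove
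that the joint law of four samples from a common experiment determines exactly
as much about the network as the complete distribution of every experiment. We
assume no faithfulness, no parametric form, no observational dataset and no
independence between manipulations. We characterize the remaining ambiguity,
which gives a necessary and sufficient condition for the experiments to identify
the causal graph. Three samples per dataset can fail to identify both the causes
and the MB, and with a hidden variable no fixed number suffices. Finally, for
discrete networks of bounded in-degree on $M$ variables, we give a
polynomial-time algorithm that recovers the graph from $O(\delta^{-2}\log M)$
datasets of four samples, where $\delta$ is the margin by which the condition
holds. This rate is optimal.
\end{abstract}

\section{Introduction}\label{sec1}

In a causal directed acyclic graph (DAG), the parents, children and spouses of a
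target $T$ form its Markov blanket (MB). Observational data can reveal this set,
but in general not which of its members are causes \citep{pearl09}.
\citet{yu18} proposed to find the MB and the causes from multiple interventional
datasets whose manipulated variables are unknown. They asked which manipulation
settings make this possible, and left the recovery of the whole DAG as future
work.

Their analysis assumes that independence tests are reliable within each dataset,
so every dataset has to be large. Pooling does not remove this requirement,
because the unknown experiment then acts as a common cause of everything it
manipulates. Yet a study may have many conditions and only a few replicates of
each. If the number of replicates stays bounded, no test within a dataset becomes
reliable, and the distribution of no single experiment can be estimated.

For example, let $u\to T$ be an edge between binary variables. Suppose that some
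experiments change the distribution of $u$, while others set both variables, with
settings that are correlated across experiments. Large datasets let us discard
experiments of the second kind, and observe that $P(T\mid u)$ is constant in the
others while $P(u\mid T)$ is not. A handful of samples does not tell us which
kind of experiment produced them. Three questions follow.
\begin{itemize}
\item How much causal information is lost when the datasets are many but small?
\item Exactly which manipulation settings identify the causal graph?
\item When the graph is identified, can it be found efficiently from small
datasets?
\end{itemize}

We answer all three for causally sufficient networks with positive densities.
\begin{itemize}
\item With four samples per dataset, nothing about the network becomes
unidentifiable (Theorem~\ref{main}). The number four does not depend on the
graph, the state spaces or the number of distinct experiments, and faithfulness
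is not needed. It cannot be lowered to three (Theorem~\ref{three}).
\item The networks that explain the data are exactly those obtained by repeatedly
reversing edges of a simple kind, which we call tied. Hence the DAG is identified
if and only if no edge is tied (Corollary~\ref{exact}).
\item If this condition holds with margin $\delta$, a discrete network of bounded
in-degree on $M$ variables is recovered in polynomial time from
$O(\delta^{-2}\log M)$ samples in total (Theorem~\ref{alg}). MBs may be
arbitrarily large, and the rate is optimal (Theorem~\ref{lower}).
\end{itemize}

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} sets up the
problem. Section~\ref{sec4} contains the identifiability results,
Section~\ref{sec5} the algorithm, and Section~\ref{sec6} some open questions.

\section{Related work}\label{sec2}

MB discovery from one observational dataset goes back at least to
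\citet{margaritis99}. For multiple interventional datasets, \citet{yu18} showed
under faithfulness that the union of the MBs of the datasets is the true MB if no
variable is always manipulated. They also proposed the intersection as an
estimate of the parent set. \citet{peters16} find causes of an unmanipulated
target through the invariance of its conditional distribution.

Work on the whole graph falls into three groups. The first assumes that each
experiment is sampled well. For known targets, \citet{eberhardt05} bounded the
number of experiments, and \citet{hauser12} described the Markov equivalence
classes. Unknown targets were studied by \citet{eaton07}, and identifiability
under versions of faithfulness was proved by \citet{he16}, \citet{squires20},
\citet{jaber20} and \citet{brouillard20}. More recently, \citet{mazaheri26}
weakened faithfulness by means of interventions, \citet{lee26} identified linear
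latent models from logarithmically many unknown interventions, and \citet{xu26}
gave an exact optimization method for linear Gaussian models with unknown hard
interventions.

The second group uses pooled data, which amounts to one sample per dataset.
\citet{he16} proposed pooling when datasets are small. \citet{kumar21} separate a
mixture of interventions on a given network. \citet{kumar24} do so for an unknown
linear Gaussian network and a fixed number of single-variable interventions.

The third group uses small groups of samples and is the closest to this paper.
\citet{vandermeulen19} showed that identifying a general mixture of $K$
distributions requires $2K-1$ samples per group, a number that grows with $K$.
\citet{guo23} identify the DAG from two samples per environment; see also
\citet{reizinger24}. They require the mechanisms of different variables to be
drawn independently of each other, and the resulting distribution to be faithful.
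An experiment that acts on several variables in a coordinated way violates this
independence. Theorem~\ref{three} shows that without it, neither two nor three
samples suffice.

Several of our tools are borrowed. Edge reversal is due to \citet{shachter86}, and
\citet{chickering95} used reversals to describe Markov equivalence. Removing one
variable at a time is a standard strategy \citep[e.g.][]{mokhtarian21}. Redrawing
a coordinate, and permuting it between samples, underlie the tests of
\citet{candes18} and \citet{berrett20}. One step in Section~\ref{sec5} bounds a
neighbourhood by an entropy budget, in the spirit of \citet{bresler15}.

In summary, the guarantees we know of need large datasets, a known or parametric
network, a bounded number of distinct experiments, or independently varying
mechanisms. The results below need none of these.

\section{Notations and Problem Definition}\label{sec3}

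Let $V$ be a set of $M\ge2$ variables, all observed except in
Section~\ref{sec:hidden}. Each takes values in a standard Borel space with a
reference probability measure. Densities refer to products of these measures, and
are identified when they agree almost everywhere (a.e.). A function \emph{ignores}
$u$ if it agrees a.e.\ with a function that does not involve $x_u$. By Fubini's
theorem, a function can be written in terms of the variables that it does not
ignore. We write $pa(v)$, $ch(v)$ and $MB(v)$ for the parents, children and MB of
$v$ in a DAG. A \emph{root} has no parents and a \emph{sink} has no children.
Table~\ref{tb0} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tb0}
\begin{tabular}{|l|l|}\hline
\textbf{Notation} & \textbf{Meaning}\\\hline
$\theta_v$ & the mechanism of a non-root $v$\\\hline
$\Upsilon_e$, $q_{e,v}$ & the variables manipulated in experiment $e$, and their densities\\\hline
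$\kappa_{e,v}$ & the mechanism of $v$ in force in $e$, either $\theta_v$ or $q_{e,v}$\\\hline
$\mu$ & the distribution of the experiments\\\hline
$L_v$ & the set of experiments that leave $v$ alone\\\hline
$Q_m$ & the law of a dataset of $m$ samples\\\hline
\end{tabular}
\end{table}

\begin{definition}[Network]
A network is a DAG $G$ on $V$ together with, for each non-root $v$, a strictly
positive conditional density $\theta_v(x_v\mid x_{pa(v)})$ that ignores no parent
of $v$.
\end{definition}

Roots have no fixed mechanism. Their distributions may change between
experiments, so we count them as always manipulated.

\begin{definition}[Experiment and model]
An experiment $e$ consists of a set $\Upsilon_e\subseteq V$ containing the roots,
and a strictly positive density $q_{e,v}(x_v)$ for each $v\in\Upsilon_e$. Put
$\kappa_{e,v}=q_{e,v}$ if $v\in\Upsilon_e$, and $\kappa_{e,v}=\theta_v$ otherwise.
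The distribution of the experiment is
\[
P_e=\prod_{v\in V}\kappa_{e,v}.
\]
A model $\Mod$ is a network with a measurable family of experiments, indexed by a
probability space with measure $\mu$. We require that
$L_v=\{e:v\notin\Upsilon_e\}$ has positive measure for every non-root $v$.
\end{definition}

The last requirement is the conservative rule of \citet{hauser12}. Neither it nor
the requirement that no parent be ignored loses generality, since an edge that
violates either can be deleted without changing the data. Nothing else is assumed
about $\mu$. In particular, effects along different paths may cancel. Statements
about experiments are understood up to $\mu$-null sets.

A dataset consists of $m$ independent samples from $P_e$, where $e$ is drawn from
$\mu$ and is not revealed. What we can learn from an unlimited number of datasets
is therefore the law
\[
Q_m=\int P_e^{\otimes m}\,d\mu(e).
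\]

\begin{definition}[Compatibility]
A network is \emph{$m$-compatible} with $\Mod$ if it is the network of some model
with the same $Q_m$. It is \emph{fully compatible} with $\Mod$ if it is the
network of a model with the same index space and the same $P_e$ for a.e.\ $e$. A
feature of the network is \emph{identified from $m$ samples} if all $m$-compatible
networks share it.
\end{definition}

A fully compatible network is $m$-compatible for every $m$, so no amount of data
can exclude it.

\medskip\noindent\textbf{Problem Definition:} Given datasets of $m$ samples each
from unknown experiments, we have two tasks.
\begin{itemize}
\item Task 1: find the least $m$ for which $m$-compatibility always implies full
compatibility, and describe the compatible networks.
\item Task 2: compute $MB(T)$ and $pa(T)$ efficiently from finitely many datasets
of that size.
\end{itemize}

\section{Can we find the MB and the causes from very small datasets?}\label{sec4}

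\subsection{Four samples suffice, the $m=4$ case}

We begin with an ambiguity that is present at every dataset size.

\begin{definition}[Tied edge]\label{tied}
An edge $u\to v$ is \emph{irreducible} if it is the only directed path from $u$ to
$v$. It is \emph{tied} if it is irreducible and one of the following holds:
\begin{enumerate}
\item[(a)] $u$ is not a root, and $L_u=L_v$;
\item[(b)] $u$ is a root, and $q_{e,u}$ is the same for all $e\in L_v$.
\end{enumerate}
\end{definition}

If $u\to v$ is tied, then $\kappa_{e,u}$ equals one fixed $\kappa$ throughout
$L_v$, and outside $L_v$ both variables are manipulated. To \emph{reverse} the
edge, put
\[
\tilde\theta_v=\int\kappa\,\theta_v\,dx_u,\qquad
\tilde\theta_u=\kappa\,\theta_v/\tilde\theta_v .
\]
The new parents of $v$ and of $u$ are the conditioning variables that
$\tilde\theta_v$ and $\tilde\theta_u$, respectively, do not ignore. Experiments in
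$L_v$ use these two factors. If $v$ becomes a root, $\tilde\theta_v$ serves as its
density in those experiments. The other experiments are unchanged.

\begin{lemma}\label{rev}
Reversing a tied edge $u\to v$ gives a model with the same distributions $P_e$,
whose DAG contains $v\to u$.
\end{lemma}

\begin{proof}
Since the edge is irreducible, the other parents of $v$ are non-descendants of
$u$. So some topological order has $u$ immediately before $v$. Exchanging them
gives a topological order of the new graph. The distributions are unchanged
because $\tilde\theta_u\tilde\theta_v=\kappa\theta_v$. If $u$ or $v$ is a non-root
afterwards, it is left alone on the old set $L_v$, which has positive measure.
Finally, suppose that $\tilde\theta_u$ ignores $v$. Integrating
$\tilde\theta_u\tilde\theta_v=\kappa\theta_v$ over $x_v$ gives
$\tilde\theta_u=\kappa$. Then $\theta_v=\tilde\theta_v$ ignores $u$, a
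contradiction.
\end{proof}

Next we construct a test that uses four samples $x^1,\dots,x^4$. Fix a variable
$s$ and a conditional density $\theta$ of $x_s$ given the other variables. Let
$\sigma_s$ be the operator on measures that exchanges $x^1_s$ and $x^2_s$. Let
$R_\theta$ be the operator that redraws $x^3_s$ from $\theta$ given the rest of
$x^3$. Put
\[
Z_{s,\theta}=(I-\sigma_s)(I-R_\theta).
\]
For a bounded function $f(x)$, let $\bar f$ be its average over $x_s\sim\theta$.
For such an $f$ and a bounded $g(x^1,x^2)$, define
\[
\alpha_g(e)=\int g\;d\big[(I-\sigma_s)P_e^{\otimes2}\big],\qquad
\ell_f(e)=\int(f-\bar f)\,dP_e .
\]
The four samples are independent given $e$, so
\begin{equation}\label{key}
\int g(x^1,x^2)\,f(x^3)\,(f-\bar f)(x^4)\;d\big[Z_{s,\theta}Q_4\big]
=\int\alpha_g(e)\,\ell_f(e)^2\,d\mu(e).
\end{equation}
The first two samples will select the relevant experiments. The last two produce a
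square, which stops different experiments from cancelling each other.

Let $H(s)$ consist of the children of $s$, together with $s$ itself if it is not a
root. We say that $s$ is \emph{attached} in $e$ if $e$ leaves some member of
$H(s)$ alone. Let $C_e=ch(s)\setminus\Upsilon_e$. The conditional density of $x_s$
given all other variables under $P_e$ is
\begin{equation}\label{full}
\pi_e\;\propto\;\kappa_{e,s}\prod_{c\in C_e}\theta_c ,
\end{equation}
where the normalizing factor does not involve $x_s$.

\begin{lemma}\label{test}
(1) $Z_{s,\theta}Q_4=0$ if and only if $\pi_e=\theta$ for a.e.\ experiment in
which $s$ is attached. (2) $(I-\sigma_s)Q_2=0$ if and only if $H(s)=\emptyset$.
\end{lemma}

\begin{proof}
If $s$ is not attached in $e$, it is independent of all other variables, so
$I-\sigma_s$ annihilates $P_e^{\otimes2}$. If $\pi_e=\theta$, redrawing $x_s$
preserves $P_e$. This proves both ``if'' statements.

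For the converses, fix a topological order and list $H(s)$ in that order as
$c_1,\dots,c_r$. Let $A_j$ be the set of experiments in which $c_j$ is the first
member of the list to be left alone. We construct a bounded $g_j$ with
\begin{equation}\label{sign}
\alpha_{g_j}>0\ \text{ on }A_j,\qquad
\alpha_{g_j}=0\ \text{ outside }A_1\cup\dots\cup A_j .
\end{equation}

Put $c=c_j$ and abbreviate $\theta_c(x_c\mid x_{pa(c)})$ to $\theta_c(x)$. Let
$\Delta(x^1,x^2)$ be $\theta_c(x^1)\theta_c(x^2)$ minus the same product with
$x^1_s$ and $x^2_s$ exchanged. Integrate $\Delta$ over $x^2_c$. If $c=s$, the
result is $\theta_s(x^1_s\mid x^1_{pa(s)})-\theta_s(x^1_s\mid x^2_{pa(s)})$. If
$c\neq s$, it is $\theta_c(x^1)$ minus the same term with $x^2_s$ in place of
$x^1_s$. Neither vanishes a.e., because $\theta_c$ ignores no parent. So $\Delta$
is nonzero on a set of positive measure. Take $g_j=\operatorname{sign}\Delta$.

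Consider $e\notin A_1\cup\dots\cup A_{j-1}$, and let $w_e$ be the marginal density
of the variables that precede $c$. If $c=s$, then $w_e$ does not involve $x_s$.
Otherwise $s$ and its children before $c$ are manipulated, so $w_e$ is
$q_{e,s}(x_s)$ times a function that does not involve $x_s$. In both cases
$w_e(x^1)w_e(x^2)$ is unchanged by the exchange. Hence the marginal of
$(I-\sigma_s)P_e^{\otimes2}$ on $c$ and its predecessors has density
$w_e(x^1)w_e(x^2)\Delta$ if $c$ is left alone, and density $0$ if $c$ is
manipulated. As $w_e>0$, this proves \eqref{sign}.

If $H(s)\ne\emptyset$, then $A_1=L_{c_1}$ has positive measure. So
$\int\alpha_{g_1}d\mu>0$, which proves (2). Now let $Z_{s,\theta}Q_4=0$ and fix a
bounded $f$. Suppose that $\ell_f=0$ a.e.\ on $A_1\cup\dots\cup A_{j-1}$. By
\eqref{key} and \eqref{sign}, $\int_{A_j}\alpha_{g_j}\ell_f^2\,d\mu=0$, so
$\ell_f=0$ a.e.\ on $A_j$ too. By induction, $\ell_f=0$ for a.e.\ $e$ in which $s$
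is attached. Letting $f$ range over a countable measure-determining family shows
that redrawing $x_s$ from $\theta$ preserves these $P_e$. That is,
$\pi_e=\theta$.
\end{proof}

\begin{lemma}\label{rigid}
If $\pi_e=\pi_{e'}$, then $C_e=C_{e'}$ and $\kappa_{e,s}=\kappa_{e',s}$. In
particular, $e$ and $e'$ leave the same members of $H(s)$ alone.
\end{lemma}

\begin{proof}
Suppose that $C_e\ne C_{e'}$, and let $c$ be the last member of their symmetric
difference in a topological order. Equate the two expressions \eqref{full}, cancel
the common factors and solve for $\theta_c$. This gives $\theta_c=FF'$, where
$F>0$ is a ratio of normalizing factors and does not involve $x_s$. The factor
$F'$ is a ratio of mechanisms of variables before $c$, so it does not involve
$x_c$. Integrating over $x_c$ gives $F'=1/\int F\,dx_c$. Thus $\theta_c$ ignores
$s$, a contradiction.

So $C_e=C_{e'}$, and $\kappa_{e,s}/\kappa_{e',s}$ does not involve $x_s$. Both
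mechanisms integrate to one, so they are equal. The last claim holds because
$\theta_s$ depends on its parents and $q_{e,s}$ does not.
\end{proof}

\begin{theorem}\label{main}
For a model $\Mod$ and a network $N'$, the following are equivalent.
\begin{enumerate}
\item[(1)] $N'$ is $4$-compatible with $\Mod$.
\item[(2)] $N'$ is obtained from $\Mod$ by finitely many reversals, each of an
edge that is tied in the current model.
\item[(3)] $N'$ is fully compatible with $\Mod$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{rev} shows that (2) implies (3), and (3) clearly implies (1). We prove
that (1) implies (2) by induction on the number of variables. With one variable
there is only one network.

Let $\Mod'$ be a model with network $N'$ and the same $Q_4$ as $\Mod$. Let $s$ be a
sink of $N'$. We first use reversals to make $s$ a sink of $\Mod$, with the same
parents and mechanism as in $N'$. If $s$ is also a root of $N'$, then
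Lemma~\ref{test}(2), applied to both models, shows that $s$ has no edges in $\Mod$
either, and there is nothing to do.

Otherwise let $\theta'$ be the mechanism of $s$ in $N'$. In $\Mod'$, the
conditional density of $x_s$ given the rest is $\theta'$ whenever $s$ is attached.
So $Z_{s,\theta'}Q_4=0$ by Lemma~\ref{test}(1). The same lemma, applied to $\Mod$,
gives
\begin{equation}\label{const}
\pi_e=\theta'\quad\text{for a.e. } e\in A:=\bigcup_{c\in H(s)}L_c .
\end{equation}
By Lemma~\ref{rigid}, the experiments in $A$ have the same $\kappa_{e,s}$ and leave
the same members of $H(s)$ alone. Every member is left alone with positive
probability, so $L_c=A$ for all $c\in H(s)$.

Suppose that $s$ has a child in $\Mod$, and let $c$ be the first child in a
topological order. Then $s\to c$ is irreducible, and we have just shown that it
satisfies (a) or (b) of Definition~\ref{tied}. Reverse it. This preserves $Q_4$,
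removes one child of $s$ and adds none. We can therefore repeat the argument until
$s$ is a sink. By Lemma~\ref{test}(2), $s$ is then a non-root, and \eqref{const}
says that $\theta_s=\theta'$. The parent sets agree because no parent is ignored.

Now delete $s$ from both models. Since $s$ is a sink in both, this marginalizes it
out, and the smaller models have the same $Q_4$. By induction, tied reversals turn
the first smaller network into the second. No directed path passes through a sink,
so the same edges are tied when $s$ is present. Reversing them does not affect the
mechanism of $s$.
\end{proof}

\begin{corollary}\label{exact}
If no edge is tied, then the DAG and all mechanisms $\theta_v$ are identified from
four samples. If some edge is tied, the DAG is not identified from any number of
samples.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{main} with Lemma~\ref{rev}.
\end{proof}

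The condition is mild. It concerns only irreducible edges. For such an edge out of
a non-root, it asks only that one endpoint is sometimes manipulated without the
other.

For a single target, the experiments need to be informative only near that target.
Call an edge $u\to v$ \emph{loose} if $L_u\neq L_v$ and the marginal distribution
of $u$ under $P_e$ is not constant on $L_v$. This holds, for instance, if $u$ is
manipulated in two different ways while $v$ is left alone. A loose edge is not
tied.

\begin{corollary}\label{local}
(1) If every edge at $T$ is loose, then $pa(T)$ is identified from four samples.
(2) If every edge at a child of $T$ is also loose, then so are the children and the
spouses of $T$.
(3) If each $P_e$ is faithful to the DAG obtained by deleting the edges into
$\Upsilon_e$, then $MB(T)$ is the intersection of the MBs of $T$ over all
$4$-compatible networks. Hence $Q_4$ determines $MB(T)$ among faithful models.
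\end{corollary}

\begin{proof}
(1) A tied edge $a\to b$ does not touch $T$, so its reversal preserves $pa(T)$,
$L_T$ and all marginals. By Theorem~\ref{main}, it suffices to show that the edges
at $T$ are still loose afterwards. Let $L$ be the set $L_b$ before the reversal.
Both before and after, each of $L_a$ and $L_b$ is $L$ if the variable is a non-root
and is empty otherwise.

If $T$ is a parent of $a$ or $b$ afterwards, it was a parent of one of them before.
Both edges point to a variable that is left alone exactly on $L$, so looseness
carries over. Other edges out of $T$ are unaffected. For an edge $u\to T$, the set
$L_u$ can change in two ways. It may become empty, and then it differs from $L_T$.
Or $u=a$ was a root and $L_u$ becomes $L$. In that case the marginal of $u$ is
constant on $L$ but not on $L_T$, so again $L_u\neq L_T$.

(2) By the proof of (1), no reversal touches $T$ or a child of $T$. Such reversals
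change neither $ch(T)$ nor the parents of its members.

(3) Let $u\in MB(T)$. Then $u$ and $T$ both lie in $\{c\}\cup pa(c)$ for some
non-root $c$. For $e\in L_c$, faithfulness makes them dependent given all other
variables. By Theorem~\ref{main}, $P_e$ factorizes over every $4$-compatible DAG,
so $u$ is in the MB of $T$ in that DAG. The true network is one of those in the
intersection, which gives equality.
\end{proof}

\subsection{Three samples do not suffice, the $m\le3$ case}

\begin{theorem}\label{three}
Let all variables be binary.
\begin{enumerate}
\item[(1)] For every tree on $V$ there are $M$ models with the same $Q_3$, whose
DAGs are the $M$ orientations of the tree away from a root. Each is faithful,
includes an observational experiment and has no tied edge.
\item[(2)] For $M\ge3$ there is a faithful model with no tied edge and
$|MB(T)|=1$ that has a $3$-compatible network in which $MB(T)=V\setminus\{T\}$.
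\end{enumerate}
\end{theorem}

\begin{proof}
Let the values be $\pm1$. An experiment that manipulates all of $V$ can produce any
positive product distribution, in any network. Write $A\sim B$ if $A-B$ is a linear
combination of cubes $P^{\otimes3}$ of such distributions.

We use the following balancing step. Let $A_1,\dots,A_r$ be weighted sums of cubes
of experiments on networks $N_1,\dots,N_r$, with positive weights and all
$A_i\sim A_1$. Write $A_i-A_1=B_i^+-B_i^-$, where the $B_i^\pm$ are nonnegative
combinations of cubes of positive products. Then
$A_i+B_i^-+\sum_{j\ne i}B_j^+$ does not depend on $i$. Dividing by its total mass
gives models on $N_1,\dots,N_r$ with a common $Q_3$. The added experiments belong
to no $L_v$.

Fix a variable $u$ and positive product distributions $K_{+1},K_{-1}$ on the other
variables. Put $P_t(x)=\frac12(1+tx_u)K_{x_u}(x_{V\setminus\{u\}})$. Since
$P_t^{\otimes3}$ is cubic in $t$, its even part is affine in $t^2$. Therefore
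\begin{equation}\label{cubic}
P_t^{\otimes3}+P_{-t}^{\otimes3}
=2(1-t^2)P_0^{\otimes3}+t^2\big(P_1^{\otimes3}+P_{-1}^{\otimes3}\big)
\;\sim\;2(1-t^2)P_0^{\otimes3}.
\end{equation}
For the last step, note that $P_{\pm1}$ is a product distribution whose factor at
$u$ is a point mass. By Lagrange interpolation in the mean of that factor, its cube
is a linear combination of four cubes of positive products.

(1) Orient the tree away from any root, and give each edge $u\to v$ the mechanism
$\theta_v=\frac12(1+\frac12x_ux_v)$. For each edge take two experiments. They leave
only $v$ alone, give $u$ mean $\pm\frac12$, and make the other variables uniform.
Every edge is then loose. By \eqref{cubic}, the sum of the two cubes is equivalent
to $\frac32P_0^{\otimes3}$, where $P_0\propto1+\frac12x_ux_v$ does not depend on
the direction of the edge. Add the observational experiment with a uniform root.
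Its distribution is proportional to the product of $1+\frac12x_ux_v$ over the
edges, whichever root is chosen. The balancing step now gives the models.

Each $P_e$ is faithful. Indeed, given any variables off a path of its forest, the
variables on the path form a binary Markov chain with nonsingular transition
matrices, so the endpoints are dependent.

(2) Take a star with root $u$ at the centre, the same mechanisms, and a leaf $T$.
Use the two experiments that leave all leaves alone and give $u$ mean
$\pm\frac12$. They are faithful as before, every edge is loose, and $MB(T)=\{u\}$.
By \eqref{cubic}, the sum of their cubes is equivalent to
$\frac32P_0^{\otimes3}$, where $P_0$ has a uniform root. Factorizing $P_0$ by the
chain rule with $u$ last makes it the observational distribution of a second
network. The odds of $x_u=1$ given the leaves are $3^{\sum_{v\ne u}x_v}$. So every
leaf is a parent of $u$ in that network, and $MB(T)=V\setminus\{T\}$ there. The
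balancing step finishes the proof.
\end{proof}

In part (1), three samples per dataset orient no edge, while four orient all of
them. The examples lift to larger state spaces: split each space into two sets of
positive measure, and let the densities depend only on the set in which each value
lies.

\subsection{A variable is hidden}\label{sec:hidden}

Causal sufficiency cannot be dropped. Let $u,v,T$ take values $\pm1$, and let $h$
be a hidden root. Let $G_0$ have the edges $u\to v\to T$, $h\to v$ and $h\to T$,
and let $G_1$ also have $u\to T$. Every experiment on $G_0$ satisfies the
instrumental inequality of \citet{pearl95},
\begin{equation}\label{iv}
P(x_v=1,x_T=1\mid x_u=1)+P(x_v=1,x_T=-1\mid x_u=-1)\le1 .
\end{equation}
This holds because, given $x_h$, the two terms are at most
$P(x_T=\pm1\mid x_v=1,x_h)$.

\begin{theorem}\label{hidden}
For every $m$ there are models on $G_0$ and $G_1$ with the same $m$-sample law of
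$(u,v,T)$, although a positive fraction of the experiments on $G_1$ violate
\eqref{iv}.
\end{theorem}

\begin{proof}
Let $u$ be uniform and give $h$ seventeen states. Sixteen are the pairs $(f,g)$ of
Boolean functions of one variable, under which $x_v=f(x_u)$ and $x_T=g(x_v)$. In
the last state $x_v=1$, with $x_T=1$ in $G_0$ and $x_T=x_u$ in $G_1$. Each
mechanism flips its output with a small probability $\eta>0$.

We claim that the convex hull of the first sixteen tables $P(x_v,x_T\mid x_u)$ has
a nonempty interior $O$ in the space of all such tables. By continuity it suffices
to check this for $\eta=0$. The tables are then pairs $(o,o')$ of outputs, one for
each value of $u$. A pair occurs if $o=o'$ or if the two outputs differ in $x_v$.
These pairs form a connected bipartite graph. So if a linear functional
$\phi(o)+\phi'(o')$ is constant on them, then $\phi$ and $\phi'$ are constant. This
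proves the claim.

Both networks realize every table in $O$ by a positive distribution of $h$. In
addition, $G_1$ realizes a distribution $P_*$ that violates \eqref{iv}, by putting
most of the mass on the last state. A polynomial that vanishes on $O$ vanishes on
all tables. Hence $P_*^{\otimes m}$ is a linear combination of powers
$P^{\otimes m}$ with tables in $O$. Move the negative terms to the side of
$P_*^{\otimes m}$ and normalize.
\end{proof}

\subsection{Discussion}

Table~\ref{tb1} summarizes the section. The answer to Task~1 is $m=4$. Note that
the proof of Theorem~\ref{main} never recovers the experiments. It works for any
$\mu$, including those under which no experiment is ever repeated.

\begin{table}[t]
\centering\small
\caption{What is identified from $m$ samples per dataset}\label{tb1}
\begin{tabular}{|l|l|}\hline
\multicolumn{2}{|c|}{$m\le3$}\\\hline
no tied edge & $pa(T)$ and $MB(T)$ can be unidentified (Theorem~\ref{three})\\\hline
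\multicolumn{2}{|c|}{$m\ge4$, including unlimited $m$}\\\hline
any experiments & the network up to tied reversals (Theorem~\ref{main})\\\hline
no tied edge & the DAG and its mechanisms (Corollary~\ref{exact})\\\hline
all edges at $T$ loose & $pa(T)$ (Corollary~\ref{local})\\\hline
faithfulness assumed & $MB(T)$ (Corollary~\ref{local})\\\hline
\end{tabular}
\end{table}

\section{The FSMB algorithm}\label{sec5}

We now turn Lemma~\ref{test} into an algorithm for \underline{F}our-%
\underline{S}ample \underline{M}arkov \underline{B}lanket discovery. In this
section each variable has finitely many values, at least two, and densities are
probability tables. We are given $n$ independent datasets of four samples each,
from arbitrary fixed experiments $e_1,\dots,e_n$. Let $\mu$ be uniform on this
list, and let $\|\cdot\|$ be the maximum norm. For $k\ge1$ and
$\lambda,\gamma,\delta\in(0,1)$ we assume the following.
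\begin{enumerate}
\item[(A1)] Each variable has at most $k$ parents. All entries of all $\theta_v$
and $q_{e,v}$ are at least $\lambda$.
\item[(A2)] For each edge $u\to v$ we have $\mu(L_v)\ge\gamma$, and
$\theta_v(z\mid y)-\theta_v(z\mid y')\ge\gamma$ for some value $z$ and some parent
configurations $y,y'$ that differ only at $u$.
\item[(A3)] For each irreducible edge $u\to v$: if $u$ is not a root, then
$\mu(L_u\triangle L_v)\ge\delta$; if $u$ is a root, then
$\int_{L_v}\|q_{e,u}-q\|^2d\mu\ge\delta$ for every distribution $q$.
\end{enumerate}
Assumption (A2) concerns one mechanism at a time, so it allows cancellation between
paths. Assumption (A3) is the condition of Corollary~\ref{exact} with a margin. By
(A1), $\lambda\le\frac12$ and each variable has at most $1/\lambda$ values.
Generating the variables in a topological order shows that
$P_e(x_B)\ge\lambda^{|B|}$ for every $B\subseteq V$.

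\subsection{Overview of FSMB}

For $W\subseteq V$, let $Q_W$ be the marginal of $Q_4$ on the $W$-coordinates of
the four samples. Let $\hat Q_W$ be its empirical version over the $n$ datasets.
For a failure probability $\beta$, put
\[
\tau=n^{-1/2}\Big(\lambda^{-(6k+2)}+\sqrt{2\log(M^{3k+1}/\beta)}\Big).
\]
Let $s\in U\subseteq V$ and $S\subseteq U\setminus\{s\}$ with $|S|\le k$. The pair
$(s,S)$ \emph{passes in $U$} if there is a conditional table
$\theta(x_s\mid x_S)$, with entries at least $\lambda$, such that
\begin{equation}\label{pass}
\|Z_{s,\theta}\hat Q_W\|_1\le4\tau\quad\text{whenever }
S\cup\{s\}\subseteq W\subseteq U\text{ and }|W|\le3k+1 .
\end{equation}
Since $Z_{s,\theta}$ is affine in $\theta$, this is a linear feasibility problem.
FSMB (Algorithm~\ref{a1}) uses the test to remove sinks one at a time. It does not
need to know $\gamma$ or $\delta$.

\begin{algorithm}[t]
\KwIn{$n$ datasets of four samples, $k$, $\lambda$, $\beta$}
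\KwOut{$pa(T)$ and $MB(T)$ for every $T\in V$}
Compute $\hat Q_W$ for all $W$ with $|W|\le3k+1$, and set $U=V$\;
\While{$U\neq\emptyset$}{
Among the pairs $(s,S)$ that pass in $U$, choose one with the smallest $|S|$
(report failure if there is none)\;
Set $pa(s)=S$ and $U=U\setminus\{s\}$\;}
Read the children and spouses of each variable from the parent sets\;
\caption{\textit{The FSMB Algorithm}}\label{a1}
\end{algorithm}

\subsection{Tracing the FSMB algorithm}

Return to the edge $u\to T$ of the introduction, with
$\theta_T=\frac12(1+\frac12x_ux_T)$. Suppose that a third of the experiments leave
$T$ alone and give $u$ mean $\frac12$, another third do the same with mean
$-\frac12$, and the rest manipulate both variables. Take $n$ large.
\begin{itemize}
\item The pair $(T,\{u\})$ passes with $\theta=\theta_T$. The factor $I-R_\theta$
annihilates the first two kinds of experiment, and $I-\sigma_T$ annihilates the
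third.
\item The pair $(T,\emptyset)$ fails, because $\theta_T$ depends on $u$.
\item Both pairs with $s=u$ fail. The variable $u$ is attached in the first two
kinds of experiment, where $P(x_u=1\mid x_T=1)$ is $\frac9{10}$ and $\frac12$
respectively. No single $\theta$ matches both.
\end{itemize}
So FSMB sets $pa(T)=\{u\}$, removes $T$, and then sets $pa(u)=\emptyset$.

\subsection{Discussion}

To prove correctness we need quantitative versions of Lemmas~\ref{test}
and~\ref{rigid}. The main difficulty is that \eqref{pass} sees only $3k+1$
variables at a time, whereas $\pi_e$ may depend on all variables. Let $d$ be the
size of the largest MB, and put
\[
\Lambda=\log(1/\lambda),\qquad
b=\min\big\{k+d,\ 2k+3k\Lambda\lambda^{-(k+1)}\gamma^{-3}\big\}.
\]
We shall require
\begin{equation}\label{small}
\tau<2^{-10}\lambda^{18b}\gamma^7\delta .
\end{equation}

\begin{lemma}\label{sound}
Assume (A1)--(A3) and \eqref{small}. Let $U$ contain the parents of all its
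members, and let $s,S,\theta$ be as in the test. If
$\|Z_{s,\theta}Q_W\|_1\le8\tau$ for all sets $W$ in \eqref{pass}, then $s$ has no
child in $U$, and $pa(s)\subseteq S$.
\end{lemma}

\begin{proof}
The marginal model on $U$ satisfies (A1)--(A3), and we work in it throughout. Put
$\varepsilon=8\tau\lambda^{-2k}/\gamma$ and
$\varepsilon_1=\lambda^{-16b}\varepsilon$. Since $b\ge k$ and
$\Lambda\le1/\lambda$, condition \eqref{small} gives
\begin{equation}\label{eps}
\varepsilon_1<\gamma^6\delta/128,\qquad
\Lambda\sqrt\varepsilon\le\lambda^{k+1}\gamma^3 .
\end{equation}
Call a function \emph{local} if it involves at most $k$ variables besides $s$.

\smallskip\noindent\emph{(1) Local discrepancies are small.} We show that for every
$c\in H(s)$ and every local $f$ with values in $[0,1]$,
\begin{equation}\label{loc}
\int_{L_c}\ell_f(e)^2\,d\mu\le\varepsilon .
\end{equation}
Take $z,y,y'$ from (A2) for the edge $s\to c$, or for any edge into $s$ if $c=s$.
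Let $g$ be the indicator of $x^1_c=z$, $x^1_{pa(c)}=y$ and $x^2_{pa(c)}=y'$. In
both cases
\[
\alpha_g(e)=P_e(y)P_e(y')\big(\kappa_{e,c}(z\mid y)-\kappa_{e,c}(z\mid y')\big).
\]
This is at least $\lambda^{2k}\gamma$ on $L_c$, and is zero elsewhere. The
integrand on the left of \eqref{key} has absolute value at most one. It involves
only $s$, $S$ and at most $2k$ further variables. So that side is at most $8\tau$,
and \eqref{loc} follows.

\smallskip\noindent\emph{(2) The variable $s$ has few children.} Put
$h_e=\log\kappa_{e,s}+\sum_{c\in C_e}\log\theta_c$. By \eqref{full}, $h_e$ differs
from $\log\pi_e$ by a function that does not involve $x_s$. Let $X\sim P_e$, and let
$X^{(a)}$ be $X$ with $X_s$ replaced by $a$. Conditional entropy is at most
$\Lambda$, and we have $\theta\ge\lambda$ and $\log\pi_e\le0$. Hence
\begin{align*}
\ell_{h_e}(e)&=E\log\pi_e(X)-E\sum_a\theta(a\mid X_S)\log\pi_e(X^{(a)})\\
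&\ge-\Lambda+\lambda\sum_aE\big[\log\pi_e(X)-\log\pi_e(X^{(a)})\big]\\
&=-\Lambda+\lambda\sum_aE\big[h_e(X)-h_e(X^{(a)})\big].
\end{align*}
In the last sum, $\log\kappa_{e,s}$ contributes at least $-\Lambda/\lambda$. Each
$c\in C_e$ contributes a sum of expected Kullback--Leibler divergences between
columns of $\theta_c$. The pair of columns from (A2) has weight at least
$\lambda^k$. By Pinsker's inequality, $c$ thus contributes at least
$2\lambda^k\gamma^2$. Therefore
\[
2\lambda^{k+1}\gamma^2|C_e|-2\Lambda\;\le\;\ell_{h_e}(e)\;\le\;
\Lambda+\sum_{c\in C_e}|\ell_{\log\theta_c}(e)| .
\]
Let $r=|ch(s)|$ and integrate over $e$. By (A2), $\int|C_e|\,d\mu\ge\gamma r$.
Apply \eqref{loc} to $f=-\Lambda^{-1}\log\theta_c$, with the Cauchy--Schwarz
inequality. This gives
$2\lambda^{k+1}\gamma^3r\le3\Lambda+r\Lambda\sqrt\varepsilon$. By \eqref{eps},
$r\le3\Lambda\lambda^{-(k+1)}\gamma^{-3}$. Since $|MB(s)|\le\min\{d,k+kr\}$, the
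set $B=S\cup MB(s)$ has at most $b$ members.

\smallskip\noindent\emph{(3) The full conditional is close to $\theta$.} Let
$\varphi_e=\log\pi_e-\log\theta$, a function of $(x_s,x_B)$. We have
$P_e(x_B)\ge\lambda^b$ and $\min(\pi_e,\theta)\ge\lambda^{b+1}$. Also
$(\pi_e-\theta)\varphi_e\ge\min(\pi_e,\theta)\varphi_e^2$ pointwise. So
\begin{equation}\label{kl}
\ell_{\varphi_e}(e)=\sum_{x_B}P_e(x_B)\sum_{x_s}(\pi_e-\theta)\varphi_e
\ge\lambda^{2b+1}\|\varphi_e\|^2 .
\end{equation}
Fix a reference configuration $x^\circ$, and put
$\psi(x_s,x_B)=\varphi_e(x_s,x_B)-\varphi_e(x_s^\circ,x_B)$. Then
$\ell_\psi(e)=\ell_{\varphi_e}(e)$. The normalizing factor of $\pi_e$ cancels, so
$\psi$ is a sum of local functions. By M\"obius inversion,
$\psi=\sum_{J\subseteq B}\psi_J$, where
\[
\psi_J(x_s,x_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,
\psi(x_s,x_{J'},x^\circ_{B\setminus J'}).
\]
If $|J|>k$, every local function misses a variable of $J$, so $\psi_J=0$. Otherwise
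$\|\psi_J\|\le2^{k+1}\|\varphi_e\|$.

Let $\mathcal F$ be the set of indicators of configurations $(x_s,x_J)$ with
$J\subseteq B$ and $|J|\le k$. It has at most $2^b\lambda^{-(k+1)}$ members, and it
does not depend on $e$. Expanding each $\psi_J$ in these indicators and using
\eqref{kl} gives
\[
\|\varphi_e\|\le2^{k+1}\lambda^{-(2b+1)}\sum_{f\in\mathcal F}|\ell_f(e)| .
\]
Here $2^{k+1}\lambda^{-(2b+1)}|\mathcal F|\le\lambda^{-(3b+2k+3)}\le\lambda^{-8b}$.
By \eqref{loc} and Minkowski's inequality,
\begin{equation}\label{glob}
\int_{L_c}\|\varphi_e\|^2d\mu\le\varepsilon_1\qquad\text{for every }c\in H(s).
\end{equation}

\smallskip\noindent\emph{(4) Good experiments leave all of $H(s)$ alone.} Call $e$
\emph{good} if $\|\varphi_e\|<\gamma/8$. Let $e$ and $e'$ be good. Then
$\|\varphi_e-\varphi_{e'}\|<\gamma/4$, and $\varphi_e-\varphi_{e'}$ differs from
$h_e-h_{e'}$ by a function that does not involve $x_s$.

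Suppose that $C_e\neq C_{e'}$, and let $c$ be the topologically last member of
their symmetric difference. The only term of $h_e-h_{e'}$ that involves $x_c$ is
$\pm\log\theta_c$. Take $z,y,y'$ from (A2) for $s\to c$, and take $z'$ with
$\theta_c(z'\mid y)\le\theta_c(z'\mid y')$. The corresponding mixed second
difference of $\varphi_e-\varphi_{e'}$ in $(x_s,x_c)$ has absolute value
\[
\log\frac{\theta_c(z\mid y)}{\theta_c(z\mid y')}
+\log\frac{\theta_c(z'\mid y')}{\theta_c(z'\mid y)}\ge\gamma .
\]
But it is a signed sum of four terms, each smaller than $\gamma/4$ in absolute
value. So $C_e=C_{e'}$.

It follows that $\log\kappa_{e,s}-\log\kappa_{e',s}$ has oscillation at most
$2\|\varphi_e-\varphi_{e'}\|$ in $x_s$. It takes a nonnegative and a nonpositive
value, because both mechanisms sum to one. Hence
\begin{equation}\label{kap}
\|\kappa_{e,s}-\kappa_{e',s}\|\le2\|\varphi_e-\varphi_{e'}\|<\gamma/2 .
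\end{equation}
If $s$ is not a root, (A2) puts $\theta_s$ at distance at least $\gamma/2$ from
every unconditional distribution. Thus all good experiments leave the same members
of $H(s)$ alone.

By \eqref{glob}, (A2) and \eqref{eps}, for each $c\in H(s)$ there is an experiment
$e_c\in L_c$ with $\|\varphi_{e_c}\|^2\le\varepsilon_1/\gamma<\gamma^2/64$. This
experiment is good. So every good experiment leaves every member of $H(s)$ alone.

\smallskip\noindent\emph{(5) Conclusion.} Suppose that $s$ has a child, and let $c$
be the first one in a topological order. Then $s\to c$ is irreducible. If $s$ is
not a root, no experiment in $L_s\triangle L_c$ is good. By \eqref{glob} and
Markov's inequality,
$\mu(L_s\triangle L_c)\le128\varepsilon_1/\gamma^2<\delta$, contrary to (A3).

If $s$ is a root, put $q=q_{e_c,s}$. For good $e$, \eqref{kap} gives
$\|q_{e,s}-q\|^2\le8\|\varphi_e\|^2+8\varepsilon_1/\gamma$. For other $e$ we have
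$\|q_{e,s}-q\|^2\le1\le64\|\varphi_e\|^2/\gamma^2$. Therefore
\[
\int_{L_c}\|q_{e,s}-q\|^2d\mu\le64\varepsilon_1/\gamma^2+8\varepsilon_1/\gamma
<\delta ,
\]
again contrary to (A3). So $s$ has no child.

Finally, if $s$ has parents, the good experiment $e_s$ has $\pi_{e_s}=\theta_s$.
Thus $\|\theta_s-\theta\|<\gamma/8$. By (A2), $\theta$ depends on every parent of
$s$, so $pa(s)\subseteq S$.
\end{proof}

\begin{theorem}\label{alg}
Assume (A1)--(A3). There is $C=\lambda^{-O(b)}\gamma^{-14}$ such that if
\[
n\ge C\,\delta^{-2}\log(M/\beta),
\]
then with probability at least $1-\beta$, FSMB returns the true $pa(T)$ and $MB(T)$
for every $T$. The constant $C$ is bounded in terms of $k$, $\lambda$ and $\gamma$
alone.
\end{theorem}

\begin{proof}
For a suitable $C$, the bound on $n$ implies \eqref{small}. Each table $\hat Q_W$
has mean $Q_W$ and at most $\lambda^{-4(3k+1)}$ cells. The variance of a cell is at
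most its mean divided by $n$. Hence
$E\|\hat Q_W-Q_W\|_1\le\lambda^{-(6k+2)}n^{-1/2}$. Changing one dataset changes this
norm by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by $t$ with
probability at most $e^{-nt^2/2}$. There are at most $M^{3k+1}$ sets $W$. So with
probability at least $1-\beta$, all of them satisfy $\|\hat Q_W-Q_W\|_1\le\tau$.
Assume this event.

The operators $\sigma_s$ and $R_\theta$ do not increase the $\ell_1$ norm, so
$Z_{s,\theta}$ has norm at most four. Suppose that the current $U$ contains the
parents of its members, as it does initially. If $s$ is a sink within $U$, then
$(s,pa(s))$ passes. Indeed, by Lemma~\ref{test}, $Z_{s,\theta}Q_W=0$ for
$\theta=\theta_s$, or for the uniform $\theta$ if $s$ is a root.

Conversely, every passing pair satisfies the hypothesis of Lemma~\ref{sound}. So
the chosen $s$ is a sink within $U$, and $S\supseteq pa(s)$. Minimality of $|S|$
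forces $S=pa(s)$. Removing $s$ preserves the assumption on $U$, and the claim
follows by induction.
\end{proof}

For example, suppose that each experiment manipulates each variable independently
with probability $\frac12$, using one of two fixed distinct positive distributions
chosen at random. By Hoeffding's inequality, $O(\log M)$ such experiments satisfy
(A3) with a constant $\delta$, and leave each non-root alone a constant fraction of
the time, with high probability. Then $O(\log M)$ samples in total recover the DAG.

\subsection{Complexity of FSMB}

Fix $k$ and $\lambda$. Computing the tables takes $O(nM^{3k+1})$ operations. The
algorithm then solves $O(M^{k+2})$ linear programs of size $O(M^{2k})$, so the
total time is $nM^{O(k)}$. The constant $C$ is singly exponential in the size of
the largest MB. Our bound on it for unbounded MBs is doubly exponential in $k$, and
we have not tried to optimize it. The dependence on $\delta$ and $M$ cannot be
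improved.

\begin{theorem}\label{lower}
Let $k=1$, $\lambda=\frac14$ and $\gamma=\frac12$. There is $c>0$ such that the
following holds for all sufficiently small $\delta$ and all sufficiently large even
$M$. With $n=\lfloor c\,\delta^{-2}\log M\rfloor$ datasets of four samples, no
method recovers the DAG with probability at least $\frac12$ on every instance of
(A1)--(A3).
\end{theorem}

\begin{proof}
Take $M/2$ disjoint edges $u\to v$ with mechanisms $\frac12(1+\frac12x_ux_v)$, and
put $t^2=8\delta\le\frac1{14}$. Only the roots are manipulated. In each dataset,
each root gets mean $\pm t$ with an independent fair sign. Assumption (A3) holds if
the signs of every root have an average of absolute value at most $2^{-1/2}$. By
Hoeffding's inequality, this fails with probability at most $Me^{-n/4}$.

Let hypothesis $j$ reverse the $j$th edge, and compare it with the model in which
no edge is reversed. Relative to the law with a uniform root, which is the same for
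both directions, four samples of one pair have density
\[
\tfrac12\prod_{i=1}^4(1+tx^i_{\rm root})+\tfrac12\prod_{i=1}^4(1-tx^i_{\rm root})
\;\in\;[1-7t^2,\,1+7t^2].
\]
So the $\chi^2$ divergence between the two directions is at most
$2(14t^2)^2=392t^4$. This bounds the Kullback--Leibler divergence per dataset. By
Fano's inequality, a uniformly random $j$ is recovered with probability at most
$(392nt^4+\log2)/\log(M/2)$. This is below $\frac14$ for small $c$ and large $M$.
For small $\delta$ we also have $Me^{-n/4}\le\frac14$. A method as in the statement
would then succeed with probability at least $\frac38$, a contradiction.
\end{proof}

\section{Conclusion and future work}\label{sec6}

When interventional datasets are numerous, four samples in each identify everything
about a causally sufficient network that larger datasets would, and three do not.
What remains unidentified is described exactly by reversals of tied edges. When no
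edge is tied, FSMB recovers all MBs and parent sets of a discrete network of
bounded in-degree at the optimal rate in $\delta$ and $M$.

These results are theoretical, and we have not evaluated FSMB empirically. Three
questions remain open. First, Theorem~\ref{main} uses positive densities, and we do
not know the threshold when interventions may fix variables to constants. Second,
the competing network in Theorem~\ref{three}(2) need not be faithful, so three
samples might determine the MB, though not the causes, among faithful models.
Third, it would be useful to make $C$ polynomial in $1/\gamma$ for unbounded MBs.

\end{document}
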